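\documentclass[a4paper,12pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\oea}{\mbox{$(1 + 1)$~EA}\xspace}
\newcommand{\onemax}{\textsc{OneMax}\xspace}
\newcommand{\leadingones}{\textsc{Leading\-Ones}\xspace}
\DeclareMathOperator{\lo}{LO}
\newcommand{\R}{{\mathbb R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Ignoring Noise Works Up to Logarithmic Noise Strength:\\ The Precise Runtime of the $(1+1)$ EA Without Re-evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
An evolutionary algorithm that evaluates each solution only once can be far more robust to noise than one that re-evaluates. Antipov and Doerr (IJCAI 2025) showed that the \oea without re-evaluations, with mutation rate $\chi/n$, solves \leadingones under bitwise noise of rate $q/n$ in expected time $O(n^2)$. Their theorem needs a condition which fails for all $q$ above approximately $0.39$.

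We remove this condition and find the leading constant. For all constants $\chi>0$ and $q\ge0$, the expected runtime is
\[
\frac{e^{\chi+2q}-1}{2(\chi+q)(\chi+2q)}\;\prod_{i\ge1}\Bigl(1-\Bigl(\frac{q}{\chi+q}\Bigr)^{i}\Bigr)^{-1}\cdot n^2+O(n).
\]
We also determine all pairs of rates up to $1/2$ for which the expected runtime is polynomial. For constant $\chi$ this is the case if and only if $q=O(\log n)$, which exceeds the threshold with re-evaluations by a factor of $n^2$. Finally, for constant $\chi$ and $q$ and an arbitrary fitness function, every noise-free fitness-level bound remains valid up to a polynomial factor.
\end{abstract}

\section{Introduction}

Objective values obtained from simulations or measurements are often wrong, and evolutionary algorithms (EAs) are a popular choice for such problems. Runtime analysis asks how much noise a given EA tolerates and what the noise costs.

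Most answers concern algorithms that evaluate the parent anew in every comparison. Suppose that the noise flips on average $q$ of the $n$ bits before each evaluation. Then the \oea with re-evaluations has a polynomial expected runtime on \onemax only for $q=O(n^{-1}\log n)$~\cite{Dro04,GK16}, and on \leadingones only for $q=O(n^{-2}\log n)$~\cite{Sud21}. Offspring populations raise these limits~\cite{GK16,Sud21,ADI24}.

Another remedy is to keep the first value that was measured. Qian, Yu and Zhou~\cite{QYZ18} showed that the \oea then solves \onemax in polynomial time under one-bit noise occurring with probability up to $1-1/\mathrm{poly}(n)$. The work closest to ours is that of Antipov and Doerr~\cite{AD25} on \leadingones. For one-bit noise and one-bit mutation they prove the upper bound $\frac{1+q}{(1-q)^2}n^2+\frac{3q}{2(1-q)}$. Bitwise noise is harder, because one evaluation can hide arbitrarily many wrong bits. For noise rate $q/n$ and mutation rate $\chi/n$, with $\chi=\Theta(1)$ and $q=O(1)$, their Theorem~9 gives an $O(n^2)$ bound provided that
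\begin{equation}\label{eq:old}
-\frac{\ln(1-q/r)}{\ln(r/q)}\le(1-c)e^{-(\chi+q)},\qquad\text{where } r=\chi+q-\frac{2\chi q}{n},
\end{equation}
for a constant $c\in(0,1)$. Even the best choice of $\chi$ admits only $q$ up to about $0.39$. To our knowledge this is the strongest result for this setting. It leaves open whether larger $q$ are tolerated, as their experiments for $q=1$ suggest. Antipov and Doerr also ask for lower bounds and for extensions to other problems.

\emph{Our contribution:} We show that condition~\eqref{eq:old} is not needed. Our main result (Theorem~\ref{thm:main}) is that the expected runtime is $C(\chi,q)n^2+O(n)$ for all constants $\chi>0$ and $q\ge0$, where
\begin{equation}\label{eq:C}
C(\chi,q)=\frac{e^{\chi+2q}-1}{2(\chi+q)(\chi+2q)}\,P\Bigl(\frac{q}{\chi+q}\Bigr),\qquad P(x)=\prod_{i\ge1}\frac1{1-x^i}.
\end{equation}
Here $P$ is Euler's generating function of the integer partitions. For constant $\chi$, the formula stays asymptotically exact for all $q=o(\sqrt{n/\log n})$. Among all rates up to $1/2$, the expected runtime is polynomial if and only if $\chi+q+q/\chi=O(\log n)$ and $1/\chi$ is polynomially bounded (Theorem~\ref{thm:threshold}).

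We add three further results. Theorem~\ref{thm:onebit} gives the leading constant in the one-bit setting. Theorem~\ref{thm:typical} shows that under bitwise noise a constant share of the expected runtime comes from runs of total probability $O(1/n)$. Theorem~\ref{thm:general} shows that the robustness extends to other problems: for constant $\chi$ and $q$ and any fitness function, the noise increases a fitness-level bound by at most a polynomial factor.

The proof in~\cite{AD25} bounds the drift of a potential that depends on the number of hidden zero-bits. Our proof of the main result looks only at the accepted iterations. Acceptance is a separate condition on each bit position, so in this time scale the bits in the prefix are independent two-state Markov chains. The waiting time for the next acceptance is a product over these bits. Expanding it into eigenfunctions yields an exact formula for the expected time on each fitness level below~$n$.

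We use two known ideas. Conditioning the true offspring, bit by bit, on its noisy copy is due to Antipov, Doerr and Ivanova~\cite{ADI24}, who also identified the role of the ratio $q/(\chi+q)$. The uniform distribution of the bits behind the first zero underlies the noise-free analyses~\cite{DJW02,BDN10,Sud13}.

\section{Preliminaries}

We largely keep the notation of~\cite{AD25}. We write $[a..b]$ for the set of integers from $a$ to $b$, and $\oplus$ for the bitwise exclusive or. Empty products and $0^0$ equal one.

\subsection{\leadingones and Prior Noise}

The \leadingones value $\lo(x)$ of $x\in\{0,1\}^n$ is the largest $k$ with $x_1=\dots=x_k=1$. Under prior noise, an evaluation of $x$ returns the fitness of a random \emph{noisy copy} $\tilde x$, drawn independently for each evaluation.

\textbf{One-bit noise.} With probability $q$ one uniformly chosen bit is flipped, and otherwise $\tilde x=x$.

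\textbf{Bitwise noise.} The bits are flipped independently, each with probability $q/n$.

\subsection{The \oea}

To maximize $f$, the \oea without re-evaluations keeps a parent $x_t$ and a stored value $v_t$. It starts with a uniformly random $x_0$ and with $v_0=f(\tilde x_0)$. In iteration $t=0,1,\dots$ it mutates $x_t$ to obtain $y_t$, evaluates $y_t$ once, and sets
\[
(x_{t+1},v_{t+1})=\begin{cases}(y_t,f(\tilde y_t)),&\text{if } f(\tilde y_t)\ge v_t,\\ (x_t,v_t),&\text{otherwise.}\end{cases}
\]
In the first case the iteration is \emph{accepted}, even if $y_t=x_t$. \textbf{One-bit mutation} flips one uniformly chosen bit. Under \textbf{standard bit mutation} the bits flip independently with probability $\chi/n$. The \emph{mask} of a mutation or of the noise is the indicator string of the flipped positions.

As in~\cite{AD25}, the \emph{runtime} $T$ is the first $t$ such that $x_t$ is optimal and $v_t=f(x_t)$. The algorithm is in state $S_=$, $S_<$ or $S_>$ if $f(x_t)$ is equal to, less than or greater than $v_t$, respectively. In the analysis we let it run forever.

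Except in Section~\ref{sec:general}, we have $f=\lo$. We then call $v_t$ the \emph{level} and the first $v_t$ bits of $x_t$ the \emph{active prefix}. Let $T_k$ be the number of iterations $t<T$ with $v_t=k$, so that $T=T_0+\dots+T_n$.

\subsection{Auxiliary Tools}

We call the first evaluation with a result of at least $k$ the \emph{$k$-th crossing}. In all our settings it exists almost surely, since $v_t$ never decreases and can increase within two iterations from every state with $v_t<n$. The classic argument about the bits behind the first zero takes the following form.

\begin{lemma}\label{lem:suffix}
Let $k\in[0..n]$, and condition on all masks of the run and on the first $k$ bits of $x_0$. This determines which evaluation is the $k$-th crossing, and the results of all earlier evaluations. In each evaluation up to and including the $k$-th crossing, the first $k$ bits of the evaluated individual are determined and its last $n-k$ bits are uniformly distributed. The same holds for its noisy copy.
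\end{lemma}
\begin{proof}
The first $k$ bits of a string decide whether its $\lo$ value is below $k$, and if so they give this value. By induction, the data we condition on therefore determine all results and all selection decisions before the crossing. Each string in question is thus $x_0\oplus w$ for a determined string $w$, and the last $n-k$ bits of $x_0$ are independent of the data.
\end{proof}

In particular, each level $k<n$ is visited with probability $\frac12$. Given that level $l$ is visited, and given the state and the masks of the iteration that leaves it, the next level is $k\in[l+1..n-1]$ with probability $2^{l-k}$.

Let $(x)_j=\prod_{i=1}^j(1-x^i)$. Euler's identity~\cite[Corollary~2.2]{And76} states that
\begin{equation}\label{eq:euler}
\sum_{j\ge0}\frac{z^jx^j}{(x)_j}=\prod_{i\ge1}\frac1{1-zx^i}\qquad\text{for } 0\le x<1 \text{ and } |zx|<1.
\end{equation}
We also need some standard estimates for the function $P$ from~\eqref{eq:C}.

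\begin{lemma}\label{lem:P}
For $0\le x\le y<1$ we have
\[
0\le\ln P(y)-\ln P(x)\le\frac{\pi^2}6\Bigl(\frac y{1-y}-\frac x{1-x}\Bigr)
\quad\text{and}\quad
\sum_{i\ge1}\frac{x^i}{1-x^i}\le\frac1{1-x}\ln\frac2{1-x}.
\]
Moreover, $(1-x)\ln P(x)\to\pi^2/6$ as $x\to1$.
\end{lemma}
\begin{proof}
The inequality of arithmetic and geometric means gives $1-x^i\ge i(1-x)x^{(i-1)/2}$. Expanding the logarithms shows $\ln P(x)=\sum_{i\ge1}\frac{x^i}{i(1-x^i)}$. The derivative of this is $\sum_i\frac{x^{i-1}}{(1-x^i)^2}\le\frac{\pi^2}{6(1-x)^2}$, and integration proves the first claim. The sum in the second claim is at most $\frac1{1-x}\sum_i x^{i/2}/i=\frac1{1-x}\ln\frac1{1-\sqrt x}$, and $1-\sqrt x\ge\frac{1-x}2$. Finally, the $i$-th term of $(1-x)\ln P(x)$ is at most $i^{-2}$ and tends to $i^{-2}$.
\end{proof}

\section{Runtime Analysis}

\subsection{One-bit Noise and One-bit Mutation}

We begin with the simpler setting, in which the active prefix contains at most one zero-bit. The later sections do not depend on this one. Here implicit constants may depend on $q$.

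\begin{theorem}\label{thm:onebit}
Let $q\in(0,1)$ be a constant. The \oea with one-bit mutation on \leadingones under one-bit noise with probability $q$ satisfies
\[
E[T]=\frac{(1+q)\ln(1+q)-(1-q)\ln(1-q)}{4q(1-q)}\,n^2+O(n).
\]
\end{theorem}

The numerator is concave in $q$, vanishes at $0$ with slope $2$, and tends to $2\ln2$ as $q\to1$. Hence the leading constant lies between $\frac{\ln2}{2(1-q)}$ and $\frac1{2(1-q)}$, whereas the bound of~\cite{AD25} has the constant $\frac{1+q}{(1-q)^2}$.

Let $N_k^=$, $N_k^<$ and $N_k^>$ be the expected numbers of iterations spent on level $k$ in the three states.

\begin{lemma}\label{lem:onebit}
Uniformly for $k\in[0..n-1]$ and $u=k/n$, we have $N_k^>=O(1)$,
\[
N_k^==\frac n{2(1+q-2qu)}+O(1),\qquad N_k^<=\frac{qn}{2(1+q-2qu)(1-qu)}+O(1+n2^{-k}).
\]
\end{lemma}
\begin{proof}
Let $i$ be the position flipped by the mutation, and $e$ the position flipped by the noise, with $e=\infty$ if there is no noise. The transitions on level $k$ are as follows.
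\begin{itemize}
\item In $S_=$ the parent starts with $1^k0$. The level is left if and only if $i=k+1<e$ or $e=k+1<i$. This has probability $\frac{1+q-2qu}n+O(n^{-2})$, and at least $\frac{1-q}n$. Within the level, we move to $S_<$ if and only if $i=e\le k$, which has probability $\frac{qu}n$. We move to $S_>$ if and only if $i=e=k+1$, which has probability $\frac q{n^2}$.
\item In $S_<$ the zero-bits among the first $k+1$ bits are at one position $j\le k$ and at $k+1$. The level is left if and only if $\{i,e\}=\{j,k+1\}$, which has probability $\frac{2q}{n^2}$. Within the level, we move to $S_=$ if and only if $i=j$ and $e>k+1$. This has probability $\frac{1-qu}n+O(n^{-2})$, and at least $\frac{1-q}n$. We cannot move to $S_>$.
\item In $S_>$ the parent starts with $1^{k+1}$. With probability at least $\frac{1-q}n$ we move to $S_=$ on the same level.
\end{itemize}
It follows that $N_k^=\le\frac n{1-q}$ and $N_k^<+N_k^>\le\frac n{1-q}(1+N_k^=/n)=O(n)$.

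Entering level $k$ in state $S_>$ requires $e=k+1$ in the $k$-th crossing. In each evaluation, a result of at least $k$ with $e=k+1$ is exactly $\frac q{(1-q)n}$ times as likely as such a result with $e=\infty$. Summing over the evaluations up to the crossing bounds the probability of this entry by $\frac q{(1-q)n}$. Together with the moves from $S_=$, the expected number of entries into $S_>$ on level $k$ is $O(1/n)$. The same bound holds for the exits from this state, and $N_k^>=O(1)$.

The expected number of exits from level $k$ is $\frac12$, of which $S_<$ and $S_>$ contribute $O(1/n)$. Hence $N_k^=\frac{1+q-2qu}n=\frac12+O(1/n)$, as claimed.

To find $N_k^<$ we count the entries into $S_<$ on level $k$. A jump from a level $l<k$ to level $k$ ends in $S_<$ if and only if $e\le k$. The expected number of exits from level $l$ with $e\le k$ is
\[
N_l^=\Bigl(\frac qn\cdot\frac{n-l-1}n+\frac1n\cdot\frac{q(k-l-1)}n\Bigr)+O\Bigl(\frac1n\Bigr)=\frac{q(1-u)}{2(1+q-2qu)}+O\Bigl(\frac{k-l}n\Bigr).
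\]
By Lemma~\ref{lem:suffix}, such an exit leads to level $k$ with probability $2^{l-k}$. The initialization contributes at most $2^{-k}$ entries in expectation, and moves within level $k$ contribute $N_k^=\frac{qu}n+O(1/n)$. The total is $\frac q{2(1+q-2qu)}+O(\frac1n+2^{-k})$. This equals the expected number of exits from the state, which is $N_k^<\frac{1-qu}n+O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onebit}]
On level $n$ the parent has at most one zero-bit, so $E[T_n]\le\frac n{1-q}$. Summing Lemma~\ref{lem:onebit} over $k$ gives
\[
E[T]=\frac{n^2}2\int_0^1\frac{1+q-qu}{(1+q-2qu)(1-qu)}\,du+O(n).
\]
The integrand equals $\frac1{1-q}\bigl(\frac{1+q}{1+q-2qu}-\frac q{1-qu}\bigr)$, so the integral is $\frac1{1-q}\bigl(\frac{1+q}{2q}\ln\frac{1+q}{1-q}+\ln(1-q)\bigr)$.
\end{proof}

\subsection{Bitwise Noise and Bitwise Mutation}

From now on the \oea uses standard bit mutation with rate $p=\chi/n\in(0,\frac12]$, and the noise is bitwise with rate $\nu=q/n\in[0,\frac12]$. Unless stated otherwise, $\chi$ and $q$ may depend on $n$. We put
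\[
\theta=\frac q{\chi+q},\qquad L=2+\chi+q+\frac q\chi.
\]

\begin{theorem}\label{thm:main}
If $L^2\ln L\le n/12$, then the runtime of the \oea on \leadingones satisfies
\[
E[T]=\Bigl(1+O\Bigl(\frac{L^2\ln L}n\Bigr)\Bigr)\,C(\chi,q)\,n^2,
\]
where $C(\chi,q)$ is given by~\eqref{eq:C} and the implicit constant is absolute. In particular, $E[T]=C(\chi,q)n^2+O(n)$ for all constants $\chi>0$ and $q\ge0$.
\end{theorem}

The proof needs some notation and four lemmas, the first three of which hold for all rates. Mutation followed by noise flips a bit with probability $\rho=p+\nu-2p\nu$, and $\max\{p,\nu\}\le\rho\le\frac12$. Let
\[
\kappa=\nu(1-\nu)(1-2p),\quad \mu=\frac1{1-p-2\kappa},\quad \lambda=\frac\kappa{\rho(1-\rho)},\quad \gamma=\lambda(1-2p)(1-2\nu)^2.
\]
Multiplying out shows that
\[
1-2\rho=(1-2p)(1-2\nu),\qquad \frac1\mu=\nu\rho+(1-\nu)(1-\rho),\qquad \rho(1-\rho)=\kappa+\frac p\mu.
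\]
Consequently $\frac1{1-\rho}\le\mu\le2$, $0\le\lambda<1$, and
\begin{equation}\label{eq:lambda}
\frac\lambda{1-\lambda}=\frac{\mu\kappa}p=\frac q\chi\cdot\mu(1-\nu)(1-2p).
\end{equation}

A parent bit $b$ appears as a one in the noisy offspring with probability $a(b)$, where $a(0)=\rho$ and $a(1)=1-\rho$. Given this event, the true offspring bit follows the transition matrix $Q$ on $\{0,1\}$ with
\[
Q(0,0)=\frac{(1-p)\nu}\rho,\qquad Q(1,0)=\frac{p\nu}{1-\rho};
\]
compare~\cite[Lemma~5]{ADI24}. The second eigenvalue of $Q$ is $Q(0,0)-Q(1,0)=\lambda$. By detailed balance, its stationary distribution is $\omega(0)=\mu\nu\rho$, $\omega(1)=\mu(1-\nu)(1-\rho)$. The mean of $1/a$ under $\omega$ is $\mu$. So the function $h$ defined by
\begin{equation}\label{eq:h}
\frac1{a(b)}=\mu(1+h(b)),\quad\text{that is,}\quad h(0)=\frac{(1-\nu)(1-2\rho)}\rho,\quad h(1)=-\frac{\nu(1-2\rho)}{1-\rho},
\end{equation}
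has mean zero and satisfies $Qh=\lambda h$.

We also need a model of a bit that is not under selection. Let $\xi_0$ be a uniform bit, and obtain $\xi_{s+1}$ by flipping $\xi_s$ with probability $p$. Obtain $\tilde\xi_s$ by flipping $\xi_s$ with probability $\nu$, all flips being independent. We call the stationary process $(\xi_s,\tilde\xi_s)_{s\ge0}$ a \emph{free bit}. Let $D$ be the first $s$ with $\tilde\xi_s=1$, and let $B=\xi_D$.

We now call the accepted iterations \emph{steps}. Let $X_s$ be the parent after $s$ steps, and let $\tilde X_s$ be the noisy copy with which it was evaluated. Let $s_k$ be the first $s$ with $\lo(\tilde X_s)\ge k$.

\begin{lemma}\label{lem:steps}
The following statements hold.
\begin{enumerate}
\item[(1)] Given the sequence $(X_s,\tilde X_s)_{s\ge0}$, the expected number of iterations from step $s$ to step $s+1$ is $\prod_{i\le k}1/a(X_{s,i})$, where $k=\lo(\tilde X_s)$.
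\item[(2)] Let $k\le n$. Given their values at step $s_k$, the first $k$ bits of $X_{s_k+m}$, $m\ge0$, are independent Markov chains with transition matrix $Q$.
\item[(3)] Let $k<n$. The pair $(s_{k+1}-s_k,\,X_{s_{k+1},k+1})$ is distributed as $(D,B)$, and it is independent of the joint trajectory of the $k$ chains in~(2).
\end{enumerate}
\end{lemma}
\begin{proof}
On level $k$, an offspring $y$ of $x$ is accepted if and only if $\tilde y_1=\dots=\tilde y_k=1$. This has probability $\prod_{i\le k}a(x_i)$. Rejected iterations change nothing, so the waiting time is geometric and independent of the accepted outcome. This proves~(1).

The pairs $(y_i,\tilde y_i)$ are independent. They remain so given acceptance, since acceptance is an intersection of events concerning one position each. For $i\le k$ we then have $\tilde y_i=1$, and $y_i$ has law $Q(x_i,\cdot)$. The positions $i>k$ move like free bits.

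We can therefore generate the sequence of steps from independent random variables $Z_{i,s}$, one for each position $i$ and each $s\ge0$. Using $Z_{i,s}$ in step $s$, position $i$ behaves as a free bit up to and including step $s_i$, and follows $Q$ afterwards. Here $s_0=0$, and $s_i$ is the first $s\ge s_{i-1}$ with $\tilde X_{s,i}=1$. Each $s_k$ is a stopping time with respect to the step index, so the variables $Z_{i,s_k+m}$, $m\ge1$, are again independent, and independent of the past. This gives~(2).

By induction, $s_k$ and the entire trajectories of positions $1,\dots,k$ are functions of the $Z_{i,s}$ with $i\le k$. The free bit generated by $(Z_{k+1,s})_{s\ge0}$ is stationary and independent of these variables. Viewed from step $s_k$ on, it is thus again a free bit independent of them. This gives~(3).
\end{proof}

\begin{lemma}\label{lem:gf}
For $z\in[0,1]$, let $\Delta(z)=1-z+pz+\kappa z^2$. Then
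\[
g(z):=\sum_{m\ge0}\Pr[D>m]z^m=\frac{1-2\kappa z}{2\Delta(z)}\ge\frac12,\qquad \beta(z):=E[h(B)z^D]=\frac{\gamma(1+pz)}{2\Delta(z)},
\]
and $E[z^D]=1-(1-z)g(z)$.
\end{lemma}
\begin{proof}
Let $u_b=\sum_{s\ge0}\Pr[D\ge s,\,\xi_s=b]z^s$, which is finite because $D$ has a geometric tail. Distinguishing the value of $\xi_{s-1}$ gives
\[
u_0=\tfrac12+z\bigl((1-\nu)(1-p)u_0+\nu p\,u_1\bigr),\qquad u_1=\tfrac12+z\bigl((1-\nu)p\,u_0+\nu(1-p)u_1\bigr).
\]
This system has determinant $\Delta(z)>0$, and its solution is
\[
u_0=\frac{1-z\nu(1-2p)}{2\Delta(z)},\qquad u_1=\frac{1-z(1-\nu)(1-2p)}{2\Delta(z)}.
\]
The claims on $g$ follow from $g(z)=(1-\nu)u_0+\nu u_1$ and $\Pr[D>0]=\frac12$. By~\eqref{eq:h},
\[
\beta(z)=\nu h(0)u_0+(1-\nu)h(1)u_1=\frac{\nu(1-\nu)(1-2\rho)}{\rho(1-\rho)}\cdot\frac{1-2\rho+z(1-2p)(\rho-\nu)}{2\Delta(z)}.
\]
This is the stated expression, because $(1-2p)(\rho-\nu)=p(1-2\rho)$ and $\gamma=\frac{\nu(1-\nu)(1-2\rho)^2}{\rho(1-\rho)}$. The last claim follows from $1-z^D=(1-z)\sum_{m<D}z^m$.
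\end{proof}

We can now compute the expected time on a level exactly. Let $e_{k,j}(x)$ be the $j$-th elementary symmetric polynomial in $h(x_1),\dots,h(x_k)$, and let $c_{k,j}=E[e_{k,j}(X_{s_k})]$. For $i\ge1$ and $j\ge0$ put
\[
\eta_i=(1-\lambda^i)g(\lambda^i)\in(0,1],\qquad b_j=\prod_{i=1}^j\frac{\gamma(1+p\lambda^{i-1})}{(1-2\kappa\lambda^{i-1})(1-\lambda^i)}.
\]
Let $\Gamma_j=G_1+\dots+G_j$, where the $G_i$ are independent geometric random variables on $\{1,2,\dots\}$ with success probabilities $\eta_i$.

\begin{lemma}\label{lem:exact}
For all $k\in[0..n]$ and $j\ge0$ we have
\begin{equation}\label{eq:ckj}
g(\lambda^j)c_{k,j}=g(1)\,b_j\Pr[\Gamma_j\le k]\qquad\text{and}\qquad\frac{\gamma^j}{(\lambda)_j}\le b_j\le\frac{\lambda^j}{(\lambda)_j}.
\end{equation}
For all $k\in[0..n-1]$ we have
\begin{equation}\label{eq:exact}
E[T_k]=\mu^k\sum_{j=0}^k g(\lambda^j)c_{k,j}=\frac{1-2\kappa}{2(p+\kappa)}\,\mu^k\sum_{j=0}^k b_j\Pr[\Gamma_j\le k].
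\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:steps}(2) and $Qh=\lambda h$,
\begin{equation}\label{eq:eigen}
E[e_{k,j}(X_{s_k+m})]=\lambda^{jm}c_{k,j}\qquad\text{for all } m\ge0.
\end{equation}
By~\eqref{eq:h}, we have $\prod_{i\le k}1/a(x_i)=\mu^k\sum_j e_{k,j}(x)$. The parents on level $k<n$ are the $X_s$ with $s_k\le s<s_{k+1}$. Parts (1) and (3) of Lemma~\ref{lem:steps} therefore give
\[
E[T_k]=\mu^k\sum_{m\ge0}\Pr[D>m]\sum_{j=0}^k\lambda^{jm}c_{k,j}=\mu^k\sum_{j=0}^k g(\lambda^j)c_{k,j}.
\]

For $j\ge1$ we have $e_{k+1,j}(x)=e_{k,j}(x)+h(x_{k+1})e_{k,j-1}(x)$. We evaluate this at $X_{s_{k+1}}$, condition on the pair from Lemma~\ref{lem:steps}(3), and apply~\eqref{eq:eigen} and Lemma~\ref{lem:gf}. This yields
\begin{equation}\label{eq:rec}
c_{k+1,j}=E[\lambda^{jD}]\,c_{k,j}+E[h(B)\lambda^{(j-1)D}]\,c_{k,j-1}=(1-\eta_j)c_{k,j}+\beta(\lambda^{j-1})c_{k,j-1}.
\end{equation}
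The boundary values are $c_{k,0}=1$, and $c_{0,j}=0$ for $j\ge1$. The probabilities $\Pr[\Gamma_j\le k]$ have the same boundary values. Distinguishing whether $G_j=1$ shows that
\[
\Pr[\Gamma_j\le k+1]=(1-\eta_j)\Pr[\Gamma_j\le k]+\eta_j\Pr[\Gamma_{j-1}\le k].
\]
By induction, $c_{k,j}=\Pr[\Gamma_j\le k]\prod_{i=1}^j\beta(\lambda^{i-1})/\eta_i$. Moreover,
\[
g(\lambda^j)\prod_{i=1}^j\frac{\beta(\lambda^{i-1})}{(1-\lambda^i)g(\lambda^i)}=g(1)\prod_{i=1}^j\frac{\beta(\lambda^{i-1})}{(1-\lambda^i)g(\lambda^{i-1})}=g(1)b_j .
\]
As $g(1)=\frac{1-2\kappa}{2(p+\kappa)}$, all claimed equalities follow. The lower bound on $b_j$ is immediate. The upper bound holds because $\gamma(1+p)\le\lambda(1-2\nu)\le\lambda(1-2\kappa)$.
\end{proof}

It remains to treat the last level, where the stored value is already $n$ but the parent may still contain zero-bits.

\begin{lemma}\label{lem:last}
If $L^2\le n/8$, then $\frac1{1-\lambda}\le2L$, $\eta_j\ge\frac18$ for all $j\ge1$, and
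\[
E[T_n]\le\mu^n\bigl(8g(1)P(\lambda)+O(L\ln n+L^2)\bigr).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:lambda} we have $\frac1{1-\lambda}\le1+\frac{2q}\chi\le2L$. Hence $p+\kappa\le L/n\le1-\lambda$, so that $\Delta(\lambda)\le2(1-\lambda)$. With $\kappa\le\frac14$ this gives $\eta_1\ge\frac18$. The numbers $\eta_j=1-E[\lambda^{jD}]$ are non-decreasing in $j$.

Let $Y_m=X_{s_n+m}$, and let $\tau$ be the first $m$ with $Y_m=1^n$. By Lemma~\ref{lem:steps}, the bits of $Y_m$ are independent $Q$-chains given $Y_0$, and
\[
E[T_n]=\mu^n\sum_{j=0}^nE\Bigl[\sum_{m<\tau}e_{n,j}(Y_m)\Bigr].
\]
The term $j=0$ is $E[\tau]$. From any starting point, the probability of having a zero-bit after $m=\lceil2L\ln(4n)\rceil$ steps is at most $n(\omega(0)+\lambda^m)\le\frac{2L^2}n+\frac14\le\frac12$. Thus $E[\tau]=O(L\ln n)$.

For $j\ge1$, the process $e_{n,j}(Y_m)+(1-\lambda^j)\sum_{l<m}e_{n,j}(Y_l)$ is a martingale with bounded increments. By optional stopping,
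\[
E\Bigl[\sum_{m<\tau}e_{n,j}(Y_m)\Bigr]=\frac{c_{n,j}-e_{n,j}(1^n)}{1-\lambda^j}.
\]
By~\eqref{eq:ckj} and~\eqref{eq:euler}, we have $\sum_{j\ge1}\frac{c_{n,j}}{1-\lambda^j}=\sum_{j\ge1}\frac{g(\lambda^j)c_{n,j}}{\eta_j}\le8g(1)P(\lambda)$. Finally, $-\nu\le h(1)\le0$ and Bernoulli's inequality give
\[
-\sum_{j=1}^n\frac{e_{n,j}(1^n)}{1-\lambda^j}=\sum_{m\ge0}\bigl(1-(1+\lambda^mh(1))^n\bigr)\le\frac{n\nu}{1-\lambda}\le2L^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $L\ge2$, the assumption implies $L^2\le n/8$, so Lemma~\ref{lem:last} applies. Let
\[
A=\sum_{k=0}^{n-1}\mu^k,\qquad M=g(1)P(\lambda)A.
\]
We first compare $E[T]$ with $M$, and then evaluate $M$.

Lemma~\ref{lem:exact} and~\eqref{eq:euler} give $\sum_{k<n}E[T_k]\le M$. For a lower bound, let $J$ be independent of the $G_i$ with $\Pr[J=j]=\frac{\lambda^j}{(\lambda)_jP(\lambda)}$. Taking the logarithmic derivative of~\eqref{eq:euler} at $z=1$ and using Lemma~\ref{lem:P}, we obtain
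\[
E[J]=\sum_{i\ge1}\frac{\lambda^i}{1-\lambda^i}\le2L\ln(4L).
\]
Since $\gamma^j\ge\lambda^j(1-(2p+4\nu)j)$, Lemma~\ref{lem:exact} yields
\[
E[T_k]\ge g(1)P(\lambda)\mu^k\bigl(1-(2p+4\nu)E[J]-\Pr[\Gamma_J>k]\bigr).
\]
The sequence $\mu^k$ increases and $\Pr[\Gamma_J>k]$ does not. By Chebyshev's sum inequality,
\[
\sum_{k<n}\mu^k\Pr[\Gamma_J>k]\le\frac An E[\Gamma_J]\le\frac{8A}nE[J].
\]
Hence $\sum_{k<n}E[T_k]\ge(1-O(L^2\ln L/n))M$.

For the last level, note that $\mu^n=1+(\mu-1)A\le(\frac1n+\mu-1)A=O(L/n)A$ and $1/g(1)=O(L/n)$. By Lemma~\ref{lem:last},
\[
\frac{E[T_n]}M=O\Bigl(\frac Ln+\frac{L^3\ln n+L^4}{n^2}\Bigr)=O\Bigl(\frac{L^2}n\Bigr).
\]

We finally estimate the three factors of $M$. First, $g(1)=(1+O(L/n))\frac n{2(\chi+q)}$. Second, \eqref{eq:lambda} shows $\frac\lambda{1-\lambda}=\frac\theta{1-\theta}+O(L^2/n)$, so $P(\lambda)=(1+O(L^2/n))P(\theta)$ by Lemma~\ref{lem:P}. Third, $\ln\mu=\frac{\chi+2q}n+O(L^2/n^2)$, so $k\ln\mu=(\chi+2q)u+O(L^2/n)$ for all $k<n$ and $u\in[\frac kn,\frac{k+1}n]$. Therefore
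\[
A=\Bigl(1+O\Bigl(\frac{L^2}n\Bigr)\Bigr)\,n\int_0^1e^{(\chi+2q)u}\,du=\Bigl(1+O\Bigl(\frac{L^2}n\Bigr)\Bigr)\,n\,\frac{e^{\chi+2q}-1}{\chi+2q}.
\]
Multiplying the three estimates gives $M=(1+O(L^2/n))C(\chi,q)n^2$.
\end{proof}

\subsection{The Threshold for Polynomial Runtime}

Because Lemma~\ref{lem:exact} holds for all rates, it also shows where the robustness ends.

\begin{theorem}\label{thm:threshold}
Let $0<\chi\le n/2$ and $0\le q\le n/2$ be arbitrary functions of $n$. The \oea on \leadingones has the following properties.
\begin{enumerate}
\item[(1)] $E[T]=n^{O(1)}$ if and only if $\chi+q+q/\chi=O(\log n)$ and $1/\chi\le n^{O(1)}$.
\item[(2)] If $\chi$ is constant and $q=\alpha\ln n$ for a constant $\alpha>0$, then $E[T]=n^{2+\alpha(2+\pi^2/(6\chi))+o(1)}$.
\item[(3)] For every $t$, the probability that $1^n$ is among $x_0,y_0,\dots,y_{t-1}$ is at most $3(t+1)e^{-\max\{\chi,q\}/3}$.
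\end{enumerate}
\end{theorem}

By~(3), for $q=\omega(\log n)$ the algorithm with high probability does not even generate the optimum in polynomial time, whichever mutation rate up to $\frac12$ it uses.

\begin{proof}
Lemma~\ref{lem:P} gives $C(\chi,q)\le\frac1{2\chi}\exp(\chi+2q+\frac{\pi^2q}{6\chi})$. So the conditions in~(1) are sufficient by Theorem~\ref{thm:main}. Statement~(2) follows from Theorem~\ref{thm:main} and the limit in Lemma~\ref{lem:P}.

For the necessity in~(1), assume $E[T]=n^{O(1)}$. With probability $\frac12$ the first bit of $x_0$ is zero and has to be flipped by a mutation. Thus $E[T]\ge\frac n{2\chi}$, which bounds $1/\chi$. All terms in~\eqref{eq:exact} are non-negative, and the term $j=0$ shows $E[T]\ge\frac12\mu^{n-1}\ge\frac12e^{(n-1)\rho}$. Hence $\chi+q=O(\log n)$, and in particular $p+\nu=o(1)$.

Now let $n$ be large and $j=\min\{n-1,\lfloor\frac1{16(1-\lambda)}\rfloor\}$. If $j\ge1$, then $\lambda\ge\frac{15}{16}$ and so $\gamma\ge\frac12$. For $i<j$ we also have $\Delta(\lambda^i)\le i(1-\lambda)+p+\kappa\le\frac18$, and therefore $\beta(\lambda^i)\ge2$. By~\eqref{eq:exact} and~\eqref{eq:rec},
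\[
E[T]\ge E[T_j]\ge g(\lambda^j)c_{j,j}\ge\frac12\prod_{i=0}^{j-1}\beta(\lambda^i)\ge2^{j-1}.
\]
Consequently $j=O(\log n)$, which implies $\frac1{1-\lambda}=O(\log n)$. By~\eqref{eq:lambda}, $q/\chi=O(\log n)$.

For~(3), let $\ell=\lfloor n/3\rfloor$ and consider the first $t+1$ evaluations. By Lemma~\ref{lem:suffix}, the probability that one of them evaluates $1^n$ no later than the $2\ell$-th crossing is at most $(t+1)2^{-\ell}$. The $\ell$-th crossing is also the $2\ell$-th crossing with probability $2^{-\ell}$. Each iteration after the $\ell$-th crossing is accepted with probability at most $(1-\rho)^\ell$. So the $2\ell$-th crossing is among these evaluations with probability at most $2^{-\ell}+t(1-\rho)^\ell$. As $\rho\le\frac12$, the sum of the two bounds is at most
\[
2(t+1)(1-\rho)^\ell\le2(t+1)e^{-\rho(n-2)/3}\le3(t+1)e^{-\max\{\chi,q\}/3}.\qedhere
\]
\end{proof}

\subsection{Typical Runs}

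The same computation shows where the time is spent. Let $T^{(j)}$ be the number of iterations $t<T$ in which the active prefix contains exactly $j$ zero-bits.

\begin{theorem}\label{thm:typical}
Let $\chi,q>0$ be constants, and define $C_0,C_1,\ldots>0$ by
\begin{equation}\label{eq:Cj}
\sum_{j\ge0}C_jz^j=\frac1{2(\chi+q)}\int_0^1e^{(\chi+q+qz)u}\,du\cdot\prod_{i\ge1}\frac1{1-z\theta^i}.
\end{equation}
Then $E[T^{(j)}]=(C_j+o(1))n^2$ for every fixed $j$. However, $T=T^{(0)}+T^{(1)}+T^{(2)}$ with probability $1-O(1/n)$.
\end{theorem}
\begin{proof}
Fix $z\in(0,1)$, and let $\phi(0)=z/a(0)$ and $\phi(1)=1/a(1)$. For large $n$ we can write $\phi=\mu'(1+\zeta h)$, where $\mu'=\mu(1-\nu+\nu z)$ is the mean of $\phi$ under $\omega$. Comparing the values at $0$ gives $\zeta=z+O(1/n)$.

Giving weight $z^j$ to an iteration with $j$ zero-bits in the active prefix replaces $1/a$ by $\phi$ in the derivation of~\eqref{eq:exact}. We have $\prod_{i\le k}\phi(x_i)=(\mu')^k\sum_j\zeta^je_{k,j}(x)$, and $E[T_n]=O(n)$ by Lemma~\ref{lem:last}. Hence
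\[
\sum_{j\ge0}z^jE[T^{(j)}]=g(1)\sum_{k<n}(\mu')^k\sum_{j\ge0}\zeta^jb_j\Pr[\Gamma_j\le k]+O(n).
\]
Here $b_j\le P(\lambda)=O(1)$, $b_j\to\theta^j/(\theta)_j$ for fixed $j$, and $\Pr[\Gamma_j\le k]\ge1-8j/k$ for $k\ge1$. So the inner sum is uniformly bounded. By dominated convergence and~\eqref{eq:euler}, it tends to $\prod_i(1-z\theta^i)^{-1}$, uniformly for $k\ge\sqrt n$. Also $(\mu')^k=\exp((\chi+q+qz)k/n+O(1/n))$. It follows that $n^{-2}\sum_jz^jE[T^{(j)}]$ tends to~\eqref{eq:Cj} for every $z\in(0,1)$. The coefficients $n^{-2}E[T^{(j)}]$ are uniformly bounded, so every coefficientwise limit along a subsequence has the generating function~\eqref{eq:Cj}. This proves the first claim.

If the active prefix ever contains three or more zero-bits before time $T$, then the next step takes at least $\rho^{-3}$ iterations in expectation, all of which count towards $T$. So this event has probability at most $\rho^3E[T]=O(1/n)$.
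\end{proof}

\subsection{Arbitrary Fitness Functions}\label{sec:general}

Let $f:\{0,1\}^n\to\R$ be non-constant. A \emph{fitness-level partition} is a partition of $\{0,1\}^n$ into non-empty sets $F_1,\dots,F_m$ such that $F_m$ is the set of optima and $f(x)<f(y)$ whenever $x\in F_i$, $y\in F_j$ and $i<j$. Suppose that standard bit mutation takes each $x\in F_i$, $i<m$, to a higher set with probability at least $\sigma_i>0$. Without noise, $\Sigma=\sum_{i<m}1/\sigma_i$ is an upper bound on the expected runtime~\cite{Weg01}.

\begin{theorem}\label{thm:general}
For all constants $\chi,q>0$ there are $d$ and $n_0$ with the following property. For every $n\ge n_0$, every non-constant $f:\{0,1\}^n\to\R$ and every fitness-level partition, the \oea with mutation rate $\chi/n$ under bitwise noise with rate $q/n$ satisfies $E[T]\le n^d\,\Sigma$.
\end{theorem}

In particular, at any constant $q$ the algorithm needs only polynomial expected time on every function with polynomially many values in which each non-optimal point has a better Hamming neighbor. This includes \onemax.

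Let $\Pr_r$ denote the law of a mask whose bits are independently one with probability $r$. For a parent $x$ with stored value $v$, the expected waiting time for an acceptance is
\[
H(x,v)=1/\Pr\nolimits_\rho[\{w: f(x\oplus w)\ge v\}]<\infty .
\]
As in~\cite{AD25}, we weigh the cost of a bad state against the probability of entering it, but we measure how bad a state is by $H$ itself. In this section, implicit constants depend only on $\chi$ and $q$, and $n$ is large.

\begin{lemma}\label{lem:tail}
There are a constant $K\ge1$ and a number $\delta=\Theta(1/\ln n)$ such that, with $c(u)=Ku^{-\delta}$, every $y\in\{0,1\}^n$ and every $u\ge1$ satisfy
\[
\Pr[H(y,f(\tilde y))\ge u]\le c(u)/u .
\]
\end{lemma}
\begin{proof}
Let $S$ be the set of masks $w$ with $H(y,f(y\oplus w))\ge u$. We have to bound $\Pr_\nu[S]$, and may assume $S\ne\emptyset$. Let $v$ be the minimum of $f(y\oplus w)$ over $w\in S$. Then $\Pr_\rho[S]\le1/H(y,v)\le1/u$.

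A mask $w$ with $|w|$ one-bits has $\Pr_\rho[w]\ge\rho^{|w|}(1-\rho)^n\ge n^{-2(|w|+1)}$. Hence $|w|+1\ge\frac{\ln u}{2\ln n}$ for all $w\in S$. Fix a constant $\vartheta\in(\theta,1)$, so that $\nu/\rho\le\vartheta$ for large $n$, and put $\delta=\frac{\ln(1/\vartheta)}{2\ln n}$. For $w\in S$ and a suitable constant $K$,
\[
\Pr\nolimits_\nu[w]\le\nu^{|w|}\le\vartheta^{|w|}(1-\rho)^{-n}\Pr\nolimits_\rho[w]\le K\vartheta^{|w|+1}\Pr\nolimits_\rho[w]\le Ku^{-\delta}\Pr\nolimits_\rho[w].
\]
Summing over $S$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $U=(16K)^{1/\delta}$, so that $c(U)=\frac1{16}$. For $u\ge U$ define
\[
W(u)=\exp(8c(u)/\delta)\ge1,\qquad V(u)=uW(u),
\]
and let $V(u)=V(U)$ for $u<U$. Both $U$ and $W(U)=e^{1/(2\delta)}$ are $n^{O(1)}$. For $u\ge U$ we have $W'(u)=-8c(u)W(u)/u$ and $8c(u)\le\frac12$. It follows that $W(u)\le2W(4u)$ and $0\le V'(u)\le W(u)$. By Lemma~\ref{lem:tail}, for every $y$ and $u\ge U$, the variable $H'=H(y,f(\tilde y))$ satisfies
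\begin{equation}\label{eq:excess}
E[\max\{V(H')-V(u),0\}]\le\int_u^\infty W(s)\frac{c(s)}s\,ds\le\frac{W(u)}8 .
\end{equation}

Let $H_t=H(x_t,v_t)$. We call iteration $t$ \emph{slow} if $H_t\ge4U$, and \emph{fast} otherwise. An iteration is accepted with probability $1/H_t$, and a rejection leaves $H_t$ unchanged. For a slow iteration, \eqref{eq:excess} with $u=H_t/4$ therefore gives
\begin{align*}
E[V(H_{t+1})-V(H_t)\mid x_t,v_t]&\le\frac{V(H_t/4)-V(H_t)}{H_t}+\frac{W(H_t/4)}8\\
&=\frac38W(H_t/4)-W(H_t)\le-\frac14W(H_t)\le-\frac14 .
\end{align*}
By~\eqref{eq:excess} with $u=U$, the expected change in a fast iteration is at most $W(U)/8$, and $E[V(H_0)]\le V(U)+W(U)/8$. Let $T_{\rm s}$ and $T_{\rm f}$ be the numbers of slow and of fast iterations before $T$. We sum the expected changes up to time $\min\{T,t\}$, use $V\ge V(U)$, and let $t\to\infty$. This gives
\begin{equation}\label{eq:slow}
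E[T_{\rm s}]\le\tfrac12W(U)\,(1+E[T_{\rm f}]).
\end{equation}

It remains to bound $E[T_{\rm f}]$. In state $S_=$ with $x_t\in F_i$, $i<m$, the stored value rises above all values of $F_i$ with probability at least $\sigma_i(1-\nu)^n=\Omega(\sigma_i)$. It never falls again. So the expected number of times $t\le T$ at which the state is $S_=$ is $O(\Sigma)$.

By the Cauchy--Schwarz inequality, every set $S$ of masks satisfies
\[
\Pr\nolimits_\rho[S]^2\le\Pr\nolimits_p[S]\sum_w\frac{\Pr_\rho[w]^2}{\Pr_p[w]}=\Pr\nolimits_p[S]\Bigl(1+\frac{(\rho-p)^2}{p(1-p)}\Bigr)^n=O(\Pr\nolimits_p[S]).
\]
In a fast iteration we apply this to $S=\{w:f(x_t\oplus w)\ge v_t\}$, for which $\Pr_\rho[S]>\frac1{4U}$. With probability $\Omega(U^{-2})$, the mutation mask lies in $S$ and the noise flips nothing. The next state is then $S_=$. Hence $E[T_{\rm f}]=O(U^2\Sigma)$. Together with~\eqref{eq:slow} and $\Sigma\ge1$, we obtain $E[T]=O(W(U)U^2\Sigma)=n^{O(1)}\Sigma$.
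\end{proof}

\subsection{Discussion of the Theoretical Results}

For $q=0$, formula~\eqref{eq:exact} becomes $E[T_k]=\frac1{2p}(1-p)^{-k}$, the known noise-free value~\cite{BDN10,Sud13}. For constant $\chi$ and $q=o(1)$, Theorem~\ref{thm:main} gives $E[T]=(1+o(1))\frac{e^\chi-1}{2\chi^2}n^2$. Such noise thus leaves the leading constant unchanged. This was suggested in~\cite{AD25}, but not proved there.

The best mutation rate grows with the noise. As $q\to\infty$, Lemma~\ref{lem:P} gives
\[
\ln C(\chi,q)=2q+\chi+(1+o(1))\frac{\pi^2q}{6\chi}+O(\log q)\qquad\text{for }\chi=o(q),
\]
while $\ln C(\chi,q)\ge2q+\chi-O(\log(\chi+q))$ for all $\chi$. So $C(\cdot,q)$ is minimized at $\chi=(1+o(1))\pi\sqrt{q/6}$. Condition~\eqref{eq:old} requires the mutation to be stronger than the noise. We now see that this is not necessary, and that for large $q$ the best mutation is much weaker than the noise.

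\section{Comparison with Experiments}

We ran no experiments of our own, but the results can be compared with those reported in~\cite{AD25} for $\chi=q=1$, with $128$ runs per problem size. For these parameters,
\[
C(1,1)=\frac{e^3-1}{12}\,P(\tfrac12)\approx5.51,\qquad C_0+C_1+C_2\approx3.38 .
\]
By Theorem~\ref{thm:typical}, the difference between the two numbers comes from runs of total probability $O(1/n)$. A sample of fixed size misses these runs when $n$ is large, so its mean should be compared with $3.38n^2$.

For $n=512$ the reported mean is $3.51n^2$, with a standard error of about $0.17n^2$. For $n=256$ it is $4.12n^2$. The latter sample contains one run of about $140n^2$ iterations, in which Antipov and Doerr observed three zero-bits in the active prefix. The other $127$ runs have mean $3.06n^2$. Both the typical values and the outlier are consistent with Theorem~\ref{thm:typical}.

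\section{Conclusion}

Without re-evaluations, the \oea with a mutation rate of order $1/n$ solves \leadingones in quadratic expected time at every constant strength of bitwise noise. It remains polynomial exactly as long as the noise flips $O(\log n)$ bits on average. Both facts follow from an exact formula, obtained by studying the accepted iterations and the waiting times between them separately.

For other fitness functions we proved only that constant noise strength increases a fitness-level bound by at most a polynomial factor, and we did not try to optimize its degree. It remains open for which functions this factor can be replaced by a constant, and in particular whether the expected runtime on \onemax is $O(n\log n)$ for every constant $q$.

\end{document}
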